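# Penalty functions for dense marker maps: The role of logarithmic growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Denser genotyping adds covariates that are almost copies of those already present. We ask which folded concave penalties can be tuned once, so that the global maximizer of the penalized likelihood sets all noise to zero however many such covariates are added. Under Haldane's correlation, a standardized penalty $\rho$ can be so tuned if and only if $\int_1^\infty t\sqrt{\log t}\,e^{-2\rho(t)}dt<\infty$. SCAD, MCP and SICA fail this test, and the Log penalty passes exactly when $\lambda>\sigma^2/n$. For arbitrary designs with covering numbers at most $M\epsilon^{-D}$, the two tuning parameters of Log are governed by $D$ and $M$, with sharp constants and no dependence on the number of covariates $p$. Finally, on a dense equally spaced map, Log has an oracle property for effects of any order larger than $n^{-1/2}$. SCAD, MCP and SICA lack it below the order $\{\log\min(n,p)/n\}^{1/2}$, even if both of their tuning parameters are chosen after seeing the data.

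**Keywords and phrases:** Folded concave penalties; integral test; metric entropy; multiple loci mapping.

## 1. Introduction

In genetic mapping, the number of covariates often grows because a fixed region is typed more densely. The new markers are highly correlated with the old ones, and the significance threshold of a single-marker scan stays bounded as the spacing tends to zero (Lander and Botstein, 1989). One would like a penalized multiple regression to be equally insensitive to marker density.

A heuristic calculation shows the difficulty. Two markers at distance $h$, fitted with opposite coefficients, form a contrast that is nearly orthogonal to the contrasts formed elsewhere. The best of about $1/h$ such pairs raises the log-likelihood of pure noise by about $\log(1/h)$, which eventually defeats any bounded penalty. However, the pair needs coefficients of about $h^{-1/2}$ standard errors. A penalty that keeps growing can therefore stop it, and logarithmic growth should be critical.

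The common folded concave penalties are SCAD (Fan and Li, 2001), MCP (Zhang, 2010), SICA (Lv and Fan, 2009) and Log (see Sun, Ibrahim and Zou, 2010). Chen, Sun and Fine (2016) compared them on two goals: removing all noise, and estimating the signals without bias. They studied local maximizers through the derivative of the penalty at zero and at the minimum effect size, and reached the same theoretical conclusions for MCP, SICA and Log when two parameters are tuned. Of the four penalties, only Log is unbounded. The resulting bias is usually seen as a defect to be removed (e.g., Ghosh, Gupta and Ghosh, 2026).

The closest results on global solutions are those of Zhang and Zhang (2012), whose notion of null consistency we use. They work at penalty levels of order $\sigma\sqrt{\log p/n}$, and their design conditions for selection fail when neighboring correlations tend to one. Van de Geer and Lederer (2013) used covering numbers of the design to lower the tuning parameter of the Lasso. Pieper and Petrosyan (2020) proved that log-type penalties have finitely supported solutions over continuous dictionaries with square integrable data, which excludes the white noise limit arising here. Multiscale tests and change-point penalties (Dümbgen and Spokoiny, 2001; Verzelen et al., 2023) charge explicitly for short intervals, whereas a folded concave penalty does not see marker positions.

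We ask how fast a penalty must grow for marker density to be irrelevant. To our knowledge this question has not been posed. We answer it by a necessary and sufficient integral test under Haldane's correlation, and by sharp worst-case constants for general designs. We then show that there is a range of effect sizes in which Log is the only one of the four penalties that attains both goals.

## 2. Theoretical results

### 2.1. Notations and problem setup

Let $y=X\beta_0+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2I_n)$ and each column $x_j$ of the $n\times p$ matrix $X$ has $\|x_j\|^2=n$. Throughout, $\hat\beta$ is any global minimizer of
$$\|y-X\beta\|^2/(2n)+\sum_j p_\varpi(|\beta_j|).$$
We measure coefficients in standard errors. Put $U=X/\sqrt n$, with columns $u_j$ and correlations $r_{jk}=\langle u_j,u_k\rangle$. Put $b=\sqrt n\beta/\sigma$, $\xi=\varepsilon/\sigma$, $Y=Ub_0+\xi$ and
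$$\rho(t)=n\sigma^{-2}\{p_\varpi(\sigma t/\sqrt n)-p_\varpi(0)\}.$$
Then $\hat b$ minimizes $F(b)=\frac12\|Y-Ub\|^2+\rho(b)$, where $\rho(b)=\sum_j\rho(|b_j|)$.

**Condition 1.** $\rho$ is concave on $[0,\infty)$, has a continuous derivative $\rho'\ge0$, and satisfies $\rho(0)=0$ and $\rho'(0+)>0$.

The Log penalty $\lambda\log(|\beta|+\tau)$ becomes
$$\rho(t)=\Lambda\log(1+t/T),\qquad \Lambda=n\lambda/\sigma^2,\quad T=\sqrt n\,\tau/\sigma .$$
SICA becomes a multiple of $t/(t+T)$. For MCP, $\rho'$ decreases linearly to zero. For SCAD, $\rho'$ is first constant and then decreases linearly to zero.

The first goal is expressed by the event
$$\mathcal E(\rho)=\left\{\langle\xi,Ub\rangle<\tfrac12\|Ub\|^2+\rho(b)\ \text{ for all }b\ne0\right\}.$$
It says that zero is the unique global solution when the response is pure noise.

A marker map consists of distinct positions $z_1,\dots,z_p\in[0,L]$, where $L$ is fixed and the unit is 50 centimorgans. Its mesh $\Delta$ is the length of the longest subinterval without a marker. We consider an idealized design and its sample version.

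**Condition 2.1 (Haldane's correlation).** $r_{jk}=e^{-|z_j-z_k|}$.

**Condition 2.2 (Backcross).** $x_{ij}=x_i(z_j)$, where $x_1(\cdot),\dots,x_n(\cdot)$ are independent stationary $\pm1$-valued Markov processes that switch at rate $1/2$ and are independent of $\varepsilon$.

Condition 2.1 forces $p\le n$, while Condition 2.2 allows any $p$. General designs are described by their covering numbers.

**Condition 3.** For some $M\ge1$ and $D>0$, and every $0<\epsilon\le1$, the columns $u_j$ can be covered by at most $M\epsilon^{-D}$ closed balls of radius $\epsilon$.

Here $M$ is an effective number of independent loci, and $D$ is a local dimension. Both genetic designs satisfy Condition 3 with $D=2$ and $M=2+2L$, the second with probability tending to one.

### 2.2. The role of the growth rate

Given $\rho$, let $\rho_T(t)=\rho(t/T)$, so that $T$ acts as $\tau$ does in Log and SICA. Define
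$$\mathcal I(\rho)=\int_1^\infty t\sqrt{\log t}\;e^{-2\rho(t)}\,dt .$$

**Theorem 1 (Integral test).** *Fix $\rho$ satisfying Condition 1, and assume Condition 2.1.*

*(a) If $\mathcal I(\rho)<\infty$, then $P\{\mathcal E(\rho_T)\}\to1$ as $T\to0$, uniformly over all $n$, all $p$ and all marker maps.*

*(b) If $\mathcal I(\rho)=\infty$, then $P\{\mathcal E(\rho_T)\}\to0$ for every $T>0$ and every sequence of maps with $\Delta\to0$. Moreover, if $\beta_0=0$, then $\|X\hat\beta\|/\sigma\to\infty$ in probability.*

**Corollary 1 (Restriction on the penalty).** *SCAD, MCP and SICA have $\mathcal I(\rho)=\infty$ for all values of their tuning parameters. Log has $\mathcal I(\rho)<\infty$ if and only if $\lambda>\sigma^2/n$. Every penalty with $\mathcal I(\rho)<\infty$ satisfies $p'_\varpi(\beta)>\sigma^2/(n\beta)$ for some arbitrarily large $\beta$.*

All proofs are in the Appendix.

By Corollary 1, exact unbiasedness for large coefficients is incompatible with tuning that is free of marker density. The shrinkage that cannot be avoided is of order $\sigma^2/(n\beta)$. This is negligible against the standard error when $\beta\gg\sigma/\sqrt n$, and it is the shrinkage that Log applies. The test also resolves finer differences: a penalty equal to $\log t+\gamma\log\log t$ for large $t$ passes exactly when $\gamma>3/4$.

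Part (b) needs only pairs of markers and follows from a theorem of Chung, Erdős and Sirao (1959). The main work is part (a), which shows that models of unrestricted size require no more growth than pairs do.

### 2.3. The role of the two tuning parameters

**Theorem 2 (General designs).**

*(a) For $D>0$ and $\eta,\alpha\in(0,1)$ there is $C_0=C_0(D,\eta,\alpha)>0$ such that, under Conditions 1 and 3, $P\{\mathcal E(\rho)\}\ge1-\alpha$ whenever*
$$\rho(t)\ge(1+\eta)(\log M+D\log t)+C_0\quad\text{for all }t\ge1 .$$
*For Log it suffices that*
$$\Lambda\ge(1+\eta)D\quad\text{and}\quad\Lambda\log(1/T)\ge(1+\eta)\log M+C_0 .$$

*(b) Both leading constants are sharp. If a fixed penalty has $\liminf_{t\to\infty}\rho(t)/\log t<D$, then $P\{\mathcal E(\rho)\}\to0$ along some designs satisfying Condition 3 with $M=1$. For Log with fixed $\Lambda$ and $\Lambda\log(1/T)\le(1-\eta)\log M$, the same holds for $M$ orthonormal columns as $M\to\infty$.*

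**Corollary 2 (Prediction error of Log).** *There are $c,C>0$, depending only on $D$ and $\alpha$, with the following property. Under Condition 3, take $\lambda=2D\sigma^2/n$ and $\tau=c\,\sigma n^{-1/2}M^{-1/D}$. Then, with probability at least $1-\alpha$, for every $\beta_0$,*
$$\frac{\|X(\hat\beta-\beta_0)\|^2}{n}\le\frac{C\sigma^2}{n}\sum_{j:\beta_{0j}\ne0}\left\{1+\log M+\log\left(1+\frac{\sqrt n|\beta_{0j}|}{\sigma}\right)\right\}.$$

By Theorem 2, the two parameters of Log have different jobs. The parameter $\lambda$ must pay for the local dimension, and no fixed $\tau$ can make up for a shortfall. The parameter $\tau$ can then pay for the number of independent loci.

Corollary 2 involves neither $p$ nor an eigenvalue condition. With fixed $M$ and a fixed number of bounded effects, its rate is $\log n/n$. Under the same covering condition, the compatibility-free Lasso bound of van de Geer and Lederer (2013) is $n^{-(D+2)/(2D+2)}$ up to logarithmic factors.

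### 2.4. Comparison of the four penalties

Theorem 1 leaves open whether a bounded penalty can be rescued by retuning it for each map. We now allow arbitrary retuning and consider both goals together. Let $n\to\infty$ with $\sigma$ fixed, and label the important markers $1,\dots,s$.

**Condition 4.** The mesh $\Delta$ tends to zero, and $s\ge1$ is fixed. The important markers are at distance at least a fixed $\delta>0$ from one another and from the ends of $[0,L]$. Their effects satisfy $|\beta_{0j}|\asymp d_n$, where $n^{-1/2}\ll d_n=O(1)$.

Put $B=\sqrt n\,d_n/\sigma$, so that $B\to\infty$. On an arbitrarily dense map, no method can distinguish a marker from its nearest neighbors. We therefore say that $\hat\beta$ has the *oracle property up to linkage* if, with probability tending to one, it selects exactly $s$ markers $k_1,\dots,k_s$, and
$$z_{k_j}-z_j=o_P(1/B),\qquad \sqrt n\,(\hat\beta_{k_j}-\hat\beta^{\rm or}_j)=o_P(1),\qquad j\le s .$$
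Here $\hat\beta^{\rm or}$ is the least squares estimate on the important markers.

**Theorem 3 (Oracle property).** *Assume Condition 4 and either Condition 2.1 or Condition 2.2.*

*(a) Fix $\Lambda>1$ under Condition 2.1, or $\Lambda>2$ under Condition 2.2. If $\log B\ll\log(1/T)\ll B^2$, then Log has the oracle property up to linkage.*

*(b) If $nd_n^2=o\{\log\min(n,1/\Delta)\}$, then SCAD, MCP, SICA, Lasso and $L_0$ do not have this property for any choice of tuning parameters, including choices that depend on the data.*

By Theorem 3, for equally spaced markers, Log is the only one of these penalties whose global solution attains both goals when
$$n^{-1/2}\ll d_n\ll\{\log\min(n,p)/n\}^{1/2}.$$
Effects of order $n^{-1/2}$ cannot be consistently detected even at known positions, so the lower end is the natural limit. There is no conflict with Chen, Sun and Fine (2016), whose propositions concern the existence of a good local maximizer.

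## 3. Conclusion and discussion

For global solutions on dense maps, the growth of the penalty at infinity matters in addition to its derivatives at zero and at the minimum effect size. Nearly collinear markers can fit noise only through large coefficients, so an unbounded penalty acts as a multiscale correction without using positions. The critical growth is logarithmic, and it costs only a second-order bias.

These results concern global solutions of the Gaussian linear model, and the recommended tuning uses $\sigma$. They do not show that coordinate descent finds those solutions. The exact test is proved under Condition 2.1, and for the sample backcross the range $1<\Lambda\le2$ remains open. The advantage of Log should be largest when $\log M$ is much smaller than $\log p$, as in experimental crosses or the analysis of one densely typed region.

## References

Birgé L, Massart P. Gaussian model selection. J Eur Math Soc. 2001; 3:203–268.

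Chen TH, Sun W, Fine JP. Designing penalty functions in high dimensional problems: The role of tuning parameters. Electron J Stat. 2016; 10:2312–2328.

Chung KL, Erdős P, Sirao T. On the Lipschitz's condition for Brownian motion. J Math Soc Japan. 1959; 11:263–274.

Dümbgen L, Spokoiny VG. Multiscale testing of qualitative hypotheses. Ann Statist. 2001; 29:124–152.

Fan J, Li R. Variable selection via nonconcave penalized likelihood and its oracle properties. J Amer Statist Assoc. 2001; 96:1348–1360.

Ghosh S, Gupta S, Ghosh S. L-PASSO: Adaptive log-penalized variable selector, with sparse selection and robustness to the pilot estimator. 2026; arXiv:2610.38092.

Huang C, Cheang GHL, Barron AR. Risk of penalized least squares, greedy selection and $\ell_1$-penalization for flexible function libraries. Manuscript, Yale University. 2008.

Lander ES, Botstein D. Mapping Mendelian factors underlying quantitative traits using RFLP linkage maps. Genetics. 1989; 121:185–199.

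Lv J, Fan Y. A unified approach to model selection and sparse recovery using regularized least squares. Ann Statist. 2009; 37:3498–3528.

Pieper K, Petrosyan A. Nonconvex penalization for sparse neural networks. 2020; arXiv:2004.11515.

Rhee CH, Glynn PW. Unbiased estimation with square root convergence for SDE models. Oper Res. 2015; 63:1026–1043.

Sun W, Ibrahim JG, Zou F. Genomewide multiple-loci mapping in experimental crosses by iterative adaptive penalized regression. Genetics. 2010; 185:349.

van de Geer S, Lederer J. The Lasso, correlated design, and improved oracle inequalities. IMS Collections. 2013; 9:303–316.

Verzelen N, Fromont M, Lerasle M, Reynaud-Bouret P. Optimal change-point detection and localization. Ann Statist. 2023; 51:1586–1610.

Zhang CH. Nearly unbiased variable selection under minimax concave penalty. Ann Statist. 2010; 38:894–942.

Zhang CH, Zhang T. A general theory of concave regularization for high-dimensional sparse estimation problems. Statist Sci. 2012; 27:576–593.

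## Appendix

The positive constants $c$ and $C$ may change from line to line. Write $\zeta_j=\langle\xi,u_j\rangle$.

### A.1. Two lemmas

**Lemma 1.** *Let $\rho$ be continuous, concave and nondecreasing, with $\rho(0)=0$ and right derivative $\rho'$. Put $J(t)=\rho(t)-t\rho'(t)$, which is nonnegative and nondecreasing. If $\hat b$ minimizes $F$ and $\hat b_j\ne0$, then:*

*(i) $\langle u_j,Y-U\hat b\rangle=\operatorname{sgn}(\hat b_j)\rho'(|\hat b_j|)$;*

*(ii) $J(|\hat b_j|)\le\hat b_j^2/2$;*

*(iii) $J(|\hat b_j|)\le(1-r_{jk}^2)\hat b_j^2/2$ for every $k\ne j$ with $|\hat b_k|\ge|\hat b_j|$.*

*Proof.* The tangent bound $\rho(t')\le\rho(t)+\rho'(t)(t'-t)$ gives a majorant of $F$ in coordinate $j$ that is differentiable at $\hat b_j$ and touches $F$ there. This proves (i). By (i), deleting $\hat b_j$ changes $F$ by $\hat b_j^2/2-J(|\hat b_j|)$, which proves (ii).

For (iii), delete $\hat b_j$ and add $r_{jk}\hat b_j$ to $\hat b_k$. This does not reverse the sign of $\hat b_k$. By (i) and the tangent bound at $|\hat b_k|$, the change in $F$ is at most $\frac12\hat b_j^2\|u_j-r_{jk}u_k\|^2-J(|\hat b_j|)$. ∎

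Let $W$ be a standard Brownian motion. For $I=(v,v']\subset[0,1]$, put
$$W(I)=W(v')-W(v),\qquad g(I)=W(I)^2/(2|I|).$$
The *scale* $m(I)$ is the integer $m\ge1$ with $e^{-m}<|I|\le e^{1-m}$. Intervals are *consecutive* if each begins where the previous one ends.

**Lemma 2.** *Let real numbers $\psi_m\le1.2m$ satisfy $\sum_m w_m<\infty$, where $w_m=m^{3/2}e^{m-\psi_m}$. There is an almost surely finite $R\ge0$ such that any $q\le3$ consecutive intervals, with scales $m_1,\dots,m_q$, satisfy*
$$\sum_{j=1}^q\{g(I_j)-\psi_{m_j}\}\le R-0.9\mu,\qquad \mu=\sum_{j<q}\min(m_j,m_{j+1}).$$

*Proof.* Since $w_m\to0$, we have $\psi_m\ge m$ for large $m$. Changing finitely many $\psi_m$ only affects $R$, so assume $m\le\psi_m\le1.2m$ for all $m$. Fix the scales and integers $\ell_j\ge0$. We first show that
$$P\{\text{some consecutive }I_j\text{ of these scales have }g(I_j)\ge\psi_{m_j}-\ell_j\text{ for all }j\}\le Ce^{-\mu}\prod_jw_{m_j}(1+\ell_j)e^{\ell_j}.\tag{1}$$

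Let $\delta_j=e^{-m_j}/(4m_j)$, and let $I_j^\circ$ be the largest subinterval of $I_j$ with endpoints in $\delta_j\mathbb Z$. There are at most $Cm_1^2e^{m_1}$ possibilities for $I_1^\circ$. Given $I_j^\circ$, the left endpoint of $I_{j+1}^\circ$ has at most
$$2+\delta_j/\delta_{j+1}\le Cm_{j+1}e^{(m_{j+1}-m_j)_+}$$
possibilities, and its length has at most $Cm_{j+1}$. The number of possible tuples $(I_j^\circ)$ is therefore at most
$$Ce^{-\mu}\prod_jm_j^2e^{m_j}.\tag{2}$$

Fix one tuple. The variables $G_j=W(I_j^\circ)/|I_j^\circ|^{1/2}$ are independent standard normals. They are independent of
$$\tilde W(v)=\int_0^v1\{x\notin\textstyle\bigcup_jI_j^\circ\}\,dW(x).$$
Let $\sqrt{\delta_j}\,\omega_j$ be the sum of the oscillations of $\tilde W$ over the two cells of length $\delta_j$ adjacent to $I_j^\circ$, intersected with $[0,1]$. Since $\tilde W$ is a Brownian motion run at deterministic speed at most one, $Ee^{6\omega_j}\le C$. The set $I_j\setminus I_j^\circ$ lies in these two cells and meets no $I_i^\circ$. Hence
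$$\sqrt{2g(I_j)}\le|G_j|+\omega_j/(2\sqrt{m_j}).$$

The normal tail bound $P(|G|\ge v)\le2(1+v)^{-1}e^{-v^2/2}$ for $v\ge0$ gives
$$P(|G|\ge a-x)\le2(1+a)^{-1}e^{-a^2/2+(1+a)x},\qquad a,x\ge0 .$$
Use $a_j=\{2(\psi_{m_j}-\ell_j)_+\}^{1/2}$. Then $a_j\le2\sqrt{m_j}$ and $m_j\le(1+a_j)^2(1+\ell_j)$. Given $\tilde W$, the probability contributed by the fixed tuple is thus at most
$$C\prod_jm_j^{-1/2}(1+\ell_j)e^{\ell_j-\psi_{m_j}}e^{2\omega_j}.$$
Hölder's inequality and (2) prove (1).

For given intervals, now set $\ell_j=\lceil(\psi_{m_j}-g(I_j))_+\rceil$. Call a tuple of scales *exceptional* if some consecutive intervals of those scales have $\sum_j\ell_j\le0.9\mu$. By (1), this has probability at most
$$C(1+\mu)^6e^{-0.1\mu}\prod_jw_{m_j}\le C\prod_jw_{m_j}.$$
By the Borel–Cantelli lemma, almost surely only finitely many tuples are exceptional. The case $q=1$ and the boundedness of $W$ give $R_0=\sup_I(g(I)-\psi_{m(I)})_+<\infty$. We always have $g(I_j)-\psi_{m_j}\le R_0+1-\ell_j$. The lemma follows with $R=3R_0+3+\mu_0$, where $\mu_0\ge0$ bounds $\mu$ over the exceptional tuples. ∎

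### A.2. Proofs of Theorem 1 and Corollary 1

Put $v_j=e^{2(z_j-L)}\in[e^{-2L},1]$. The functions $v_j^{-1/2}1_{(0,v_j]}$ have inner products $e^{-|z_j-z_k|}$ in $L^2[0,1]$. When $b_0=0$, the difference $F(b)-F(0)$ depends only on the Gram matrix and on $(\zeta_j)$. We may therefore identify $u_j$ with these functions and $\langle\xi,f\rangle$ with $\int f\,dW$. One Brownian motion then serves for all maps.

**Part (a).** *Step 1: a smaller penalty.* Replace $\rho$ by $\min\{\rho(t),2\log(1+\kappa t)\}$, where $0<2\kappa<\rho'(0+)$. This can only shrink $\mathcal E(\rho_T)$. It keeps $\mathcal I(\rho)$ finite, and Lemma 1 still applies.

Since $t^2e^{-2\rho(t)}\le C\int_{t/2}^tx e^{-2\rho(x)}dx\to0$, we have $\rho(t)\ge\log t$ for large $t$. In particular, minimizers exist. By concavity,
$$J(t)\ge\rho(t/4)-\rho(t)/4\ge\tfrac12\log t-C$$
for large $t$. Near zero, $\rho(t)=2\log(1+\kappa t)$, so $J(t)\ge ct^2$. As $J$ is nondecreasing, there is $c_1>0$ with
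$$J(t)\ge c_1\log(1+t^2)\quad\text{for all }t>0.\tag{3}$$

*Step 2: the sequence $\psi_m$.* Put $t_0=1$, $t_m=\sqrt{me^m}$ and
$$\psi_m=\min\Big[1.2m,\ \inf_{K\ge1}\{2\rho(Kt_m)-\log K\}\Big].$$
Splitting the range of $K$ dyadically gives
$$e^{-\psi_m}\le e^{-1.2m}+\sum_{l\ge0}2^{l+1}e^{-2\rho(2^lt_m)}.$$
Since $m^{3/2}e^m\le C\int_{t_{m-1}}^{t_m}t\sqrt{\log t}\,dt$, we also have
$$\sum_mm^{3/2}e^{m-2\rho(2^lt_m)}\le C\int_1^\infty t\sqrt{\log t}\,e^{-2\rho(2^lt)}dt\le C4^{-l}\mathcal I(\rho).$$
Thus Lemma 2 applies. Its variable $R$ depends on neither $T$ nor the map.

*Step 3: the penalty paid by a minimizer.* Let $K^2=2c_1e^{-2L-1}T^{-2}$, and take $T$ so small that $K^2\ge2$. Suppose that $F$, with $Y=\xi$ and penalty $\rho_T$, has a minimizer $\hat b\ne0$. Relabel its support so that $v_1<\dots<v_k$. Put $v_0=0$, $I_i=(v_{i-1},v_i]$ and $m_i=m(I_i)$.

The ratio $|I_i|/v_i$ equals $1-r_{i-1,i}^2$ for $i\ge2$ and equals $1$ for $i=1$. It is at most $e^{2L+1-m_i}$. In particular, $m_1\le2L+1$.

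Let $x=\min(|\hat b_{i-1}|,|\hat b_i|)/T$ for $i\ge2$, and $x=|\hat b_1|/T$ for $i=1$. Lemma 1 and (3) give
$$x^2\ge K^2e^{m_i}\log(1+x^2).$$
This forces $x>1$, then $x^2\ge e^{m_i}$, and then $x\ge Kt_{m_i}$. Each selected marker at an end of $I_i$ therefore pays at least $\frac12(\psi_{m_i}+\log K)$. With $S=\sum_{i<k}\min(m_i,m_{i+1})$, it follows that
$$\begin{aligned}\rho_T(\hat b)&\ge\tfrac12\sum_{i<k}\max(\psi_{m_i},\psi_{m_{i+1}})+\tfrac12\psi_{m_k}+\tfrac k2\log K\\&\ge\sum_{i\le k}\psi_{m_i}-0.6S-0.6(2L+1)+\tfrac k2\log K.\end{aligned}\tag{4}$$
The second line uses $\max(a,a')=a+a'-\min(a,a')$ and $\psi_m\le1.2m$.

*Step 4: the gain in likelihood.* The function $U\hat b$ is constant on each $I_i$ and vanishes beyond $v_k$. Hence
$$\langle\xi,U\hat b\rangle-\tfrac12\|U\hat b\|^2\le\sum_ig(I_i).$$
Apply Lemma 2 to the $k+2$ windows $\{i,i+1,i+2\}\cap\{1,\dots,k\}$, $-1\le i\le k$. Each index lies in three windows and each adjacent pair lies in two. Adding and dividing by three gives
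$$\sum_ig(I_i)\le\sum_i\psi_{m_i}-0.6S+kR.\tag{5}$$

If $\frac12\log K>R+0.6(2L+1)$, then (4) and (5) give $F(\hat b)>F(0)$, a contradiction. On this event, $\mathcal E(\rho_T)$ holds for every map. Its probability tends to one as $T\to0$.

**Part (b).** Divergence of $\mathcal I$ is unaffected by rescaling, so let $T=1$. We use two classical facts about Brownian motion on a fixed interval.

- By Lévy's modulus of continuity, almost surely $2g(I)<3\log(1/|I|)$ for all sufficiently short $I$.
- Let $\varphi$ be positive, continuous and nondecreasing for large $x$, with $\int^\infty\varphi^3e^{-\varphi^2/2}dx=\infty$. Then almost surely $2g(I)>\varphi^2(1/|I|)$ for some arbitrarily short $I$ (Chung, Erdős and Sirao, 1959).

Both are usually stated on $[0,1]$ and transfer to $[e^{-2L},1]$ by scaling. Fix $A>0$ and put
$$\varphi^2(x)=\min\{4\rho(\sqrt{3x\log x})+2A,\ 3\log x\}.$$
If $\varphi^2(x)<\log x$ for arbitrarily large $x$, then the integral of $\varphi^3e^{-\varphi^2/2}$ over $[x/2,x]$ is at least $c\sqrt x$ for those $x$. Otherwise the integrand is eventually at least
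$$(\log x)^{3/2}\exp\{-A-2\rho(\sqrt{3x\log x})\},$$
and the substitution $t^2=3x\log x$ bounds its integral below by a multiple of a tail of $\mathcal I(\rho)$. The integral diverges in both cases.

Almost surely, then, some $I\subset[e^{-2L},1]$ of length $h$ satisfies $\varphi^2(1/h)<2g(I)<3\log(1/h)$. For this $h$, the first term attains the minimum defining $\varphi$, and $|W(I)|/h\le\sqrt{3h^{-1}\log(1/h)}$. Hence
$$g(I)>2\rho(|W(I)|/|I|)+A.$$
By continuity, once $\Delta$ is small the same inequality holds for an interval $I=(v_j,v_k]$ between two markers. Put $a=W(I)/|I|$, $b_k=a\sqrt{v_k}$, $b_j=-a\sqrt{v_j}$, and set the other coefficients to zero. Then $Ub=a1_I$ and $F(0)-F(b)>A$.

Since $A$ is arbitrary, $F(0)-F(\hat b)\to\infty$ in probability. Minimizers exist because $U$ has full column rank. Finally, Lemma 1(i) gives
$$F(0)-F(\hat b)=\tfrac12\|U\hat b\|^2-\sum_jJ(|\hat b_j|)\le\tfrac12\|U\hat b\|^2 .\qquad∎$$

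**Corollary 1.** The integral diverges for bounded $\rho$. For Log its integrand is of order $t^{1-2\Lambda}\sqrt{\log t}$. If $t\rho'(t)\le1$ for all large $t$, then $\rho(t)\le\log t+C$ for large $t$, and the integral diverges. ∎

### A.3. Proofs of Theorem 2 and Corollary 2

Part (a) combines a weighted union bound (Birgé and Massart, 2001), Maurey's sampling argument as used for $\ell_1$ penalties by Huang, Cheang and Barron (2008), and a randomized telescoping sum like that of Rhee and Glynn (2015).

**Part (a).** Choose $\gamma\in(0,1)$ with $(1+2\gamma)(1+\gamma)^2\le1+\eta$. For each $l\ge0$, take a $2^{-l}$-net of the columns with at most $M2^{lD}$ points. For large $l$, use the columns themselves. Give each point of level $l$ the cost
$$c_l=(1+\gamma)\{\log M+(1+\gamma)lD\log2+C_1\}.$$
For a finite set $A$ of net points labeled by level, let $c(A)$ be its total cost and $P_A$ the projection onto its span. The chi-square Chernoff bound with parameter $1/(1+\gamma)$ gives
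$$P\{\tfrac12\|P_A\xi\|^2>c(A)\}\le\prod_{a\in A}q_a,$$
where $q_a=(1+1/\gamma)^{1/2}e^{-c_l/(1+\gamma)}$ for a point of level $l$. For large $C_1=C_1(D,\eta,\alpha)$,
$$\sum_aq_a\le(1+1/\gamma)^{1/2}e^{-C_1}\sum_{l\ge0}2^{-\gamma Dl}\le\log(1+\alpha).$$
The sum of $\prod_{a\in A}q_a$ over nonempty $A$ is then at most $\alpha$. So, with probability at least $1-\alpha$,
$$\langle\xi,V\rangle-\tfrac12\|V\|^2\le c(A)\quad\text{for all }A\text{ and all }V\in\operatorname{span}A.\tag{6}$$

Fix such a $\xi$ and a vector $b\ne0$. Expectations below refer to auxiliary randomization. Consider a coordinate with $t=|b_j|>0$, and let $k\ge0$ be the least integer with $2^k\ge t$. Let $w_l$ be a nearest point of level $l$ to $u_j$. Take independent Bernoulli variables $\chi_l$ with means $\pi_l=\gamma2^{k-l}$, and form the finite sum
$$V_j^*=w_k+\sum_{l>k}\frac{\chi_l}{\pi_l}(w_l-w_{l-1}).$$
Then $EV_j^*=u_j$ and
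$$E\|V_j^*-u_j\|^2\le\sum_{l>k}9\cdot4^{-l}/\pi_l=9\cdot4^{-k}/\gamma .$$
The expected cost of the points used is at most $c_k+2\sum_{l>k}\pi_lc_l\le(1+2\gamma)c_k+C$.

If $t\ge1$, put $V_j=b_jV_j^*$. If $t<1$, use an independent coin to put $V_j=\operatorname{sgn}(b_j)V_j^*$ with probability $t$, and $V_j=0$ otherwise. Let $A_j$ be the set of points used, which is empty in the last case. We have $EV_j=b_ju_j$ and $k\log2\le\log2+\log_+t$, so
$$\tfrac12E\|V_j-b_ju_j\|^2+Ec(A_j)\le\min(t,1)\{(1+\eta)(\log M+D\log_+t)+C\}.$$
If $C_0>C$, the right side is less than $\rho(t)$. For $t<1$ this uses $\rho(t)\ge t\rho(1)$.

Randomize independently over $j$, apply (6) to $V=\sum_jV_j$ and $A=\bigcup_jA_j$, and take expectations. Since variances add, we obtain $\langle\xi,Ub\rangle-\frac12\|Ub\|^2<\rho(b)$.

**Part (b).** Take $D'<D$ and a sequence $t\to\infty$ with $\rho(t)\le D'\log t$. Put $\epsilon=(\log t)/t$ and $p=\lfloor\epsilon^{-D}\rfloor$. With orthonormal $e_0,\dots,e_p$, let
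$$u_j=(1-\epsilon^2/2)^{1/2}e_0+(\epsilon/\sqrt2)e_j .$$
All pairwise distances equal $\epsilon$, so Condition 3 holds with $M=1$.

Let $j$ and $k$ maximize and minimize $\langle\xi,e_i\rangle$ over $i\ge1$. Then
$$G=\langle\xi,u_j-u_k\rangle/\epsilon=(2+o_P(1))\sqrt{\log p}.$$
The coefficients $\pm G/\epsilon$ on this pair are at most $t$ in size, with probability tending to one. They gain $G^2/2=(2D+o_P(1))\log t$ and cost at most $2D'\log t$.

For $M$ orthonormal columns, fitting the largest $|\zeta_j|$ gains $(1+o_P(1))\log M$. It costs at most $(1-\eta)\log M+O_P(\log\log M)$. ∎

**Corollary 2.** We use the argument of Zhang and Zhang (2012). Let $0<\theta<1$, and let $\rho^*$ satisfy Condition 1. Applying $\mathcal E(\theta^2\rho^*)$ to $\theta b$ gives
$$\langle\xi,Ub\rangle\le\theta\{\tfrac12\|Ub\|^2+\rho^*(b)\}.$$
Take $b=\hat b-b_0$, and use $F(\hat b)\le F(b_0)$ and the subadditivity of $\rho^*$. On $\mathcal E(\theta^2\rho^*)$ we obtain
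$$\tfrac{1-\theta}2\|U(\hat b-b_0)\|^2+\rho(\hat b)-\theta\rho^*(\hat b)\le\rho(b_0)+\theta\rho^*(b_0).\tag{7}$$

Now take $\rho^*=\rho$, $\theta^2=3/4$ and $c=\exp\{-C_0(D,1/2,\alpha)/D\}$. Theorem 2(a) applies to $\theta^2\rho$ with $\eta=1/2$. The result follows from (7) and $\rho(t)\le2\log M+2C_0+2D\log(1+t)$. ∎

### A.4. Proof of Theorem 3

We write "w.h.p." for "with probability tending to one". Put $p_*=\min(n,1/\Delta)$ and $A_j(h)=\{k:|z_k-z_j|\le h\}$.

**Lemma 3.** *Under the assumptions of Theorem 3, let $j\le s$ and let $h\to0$ be a nonrandom positive sequence.*

*(i) Condition 3 holds w.h.p. with $D=2$ and $M=2+2L$.*

*(ii) $\max_l\max_{k\in A_j(h)}|r_{lk}-r_{lj}|=O_P(h)$ and $\max_{k\in A_j(h)}|\zeta_k-\zeta_j|=o_P(1)$.*

*(iii) The Gram matrix of any $s+1$ or fewer nonrandom markers at mutual distance at least $\delta/2$ has eigenvalues bounded away from zero w.h.p.*

*(iv) If $nh\to\infty$, then w.h.p. the squared distance from $u_j$ to $\operatorname{span}\{u_k:k\notin A_j(h)\}$ is at least $c_0h$, where $c_0>0$ depends only on $L$.*

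*(v) W.h.p. the projection $\Pi$ onto the span of some two columns satisfies $\|\Pi\xi\|^2\ge\frac15\log p_*$.*

*Proof.* (i) In the backcross, let $n\nu(z)$ be the total number of switches in $[0,z]$. Under Condition 2.1, let $\nu(z)=z/2$. In both cases
$$|r_{lk}-r_{lk'}|\le2|\nu(z_k)-\nu(z_{k'})|,\qquad\|u_k-u_{k'}\|^2\le4|\nu(z_k)-\nu(z_{k'})| .$$
Cutting $[0,\nu(L)]$ into pieces of length $\epsilon^2/4$ gives a cover by at most $1+4\nu(L)/\epsilon^2$ balls. Also $\nu(L)\to L/2$ in probability.

(ii) The first claim follows from $E\{\nu(z_j+h)-\nu(z_j-h)\}=h$. The columns in $A_j(h)$ have diameter $O_P(\sqrt h)$. The second claim therefore follows from (i) and Dudley's entropy bound, conditionally on $X$.

(iii) This holds for the matrix $(e^{-|z_k-z_l|})$ by positive definiteness and compactness. It extends to the backcross by Chebyshev's inequality.

(iv) Under Condition 2.1, the squared distance is at least the conditional variance of an Ornstein–Uhlenbeck process at $z_j$ given its values outside $(z_j-h,z_j+h)$. That variance is $\tanh h$.

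In the backcross, consider individuals with $x_i(0)=1$ and exactly one switch in $[0,L]$. Let $n_-$ and $n_+$ count those whose switch lies in $(z_j-h,z_j)$ and $(z_j,z_j+h)$, respectively. Each count is binomial with mean $nhe^{-L/2}/4\to\infty$. Every vector in the span is constant on the union of the two groups, whereas $x_{ij}$ is $-1$ on the first and $1$ on the second. The squared distance is thus at least $2\min(n_-,n_+)/n$.

(v) Let $m=\lfloor p_*^{1/5}\rfloor$. Choose $m+1$ nonrandom markers, in map order, with successive gaps $h_i\ge L/(2m)$. Put
$$f_i=(u_{(i)}-e^{-h_i}u_{(i-1)})/(1-e^{-2h_i})^{1/2},\qquad 1\le i\le m .$$
Their Gram matrix $\Gamma$ is the identity under Condition 2.1. In the backcross, $E\Gamma=I_m$, and each entry averages $n$ independent variables bounded by $Cm$. Hence $E\|\Gamma-I_m\|_F^2\le Cm^4/n\to0$. The total variation distance between $N(0,\Gamma)$ and $N(0,I_m)$ then tends to zero in probability. Therefore $\max_i\langle\xi,f_i\rangle^2/\|f_i\|^2=(2+o_P(1))\log m$. ∎

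**An expansion used in both parts.** Suppose that w.h.p. exactly $s$ markers are selected, with $k_j\in A_j(h)$ for a nonrandom $h=o(1/B)$. Put $e_j=\hat b_{k_j}-b_{0j}$. By Lemma 3(ii), uniformly in $l$,
$$\langle u_l,Y-U\hat b\rangle=\zeta_l-\sum_{j\le s}\{r_{lj}+o_P(1)\}e_j+o_P(1).\tag{8}$$
Let $\Sigma=(r_{ij})_{i,j\le s}$, $\zeta=(\zeta_j)_{j\le s}$ and $\gamma_j=\operatorname{sgn}(\hat b_{k_j})\rho'(|\hat b_{k_j}|)$. Taking $l=k_1,\dots,k_s$ and using Lemmas 1(i) and 3(ii), we get
$$\{\Sigma+o_P(1)\}e=\zeta-\gamma+o_P(1).\tag{9}$$
The standardized error of the oracle estimate is $\Sigma^{-1}\zeta=O_P(1)$.

**Part (a).** Put $H=\Lambda\log(1/T)$ and $\rho^*(t)=\Lambda\log(1+Bt)$. Choose $\theta<1$ so that $\theta^2\Lambda$ still exceeds $1$ under Condition 2.1, or $2$ under Condition 2.2. Then $\mathcal E(\theta^2\rho^*)$ holds w.h.p., by Theorem 1(a) in the first case and by Theorem 2(a) and Lemma 3(i) in the second.

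For Log and $0<t\le1$,
$$J(t)\ge c\log(1+t^2/T^2)\ge ct^2\log(1+T^{-2}).$$
Since $T\to0$, Lemma 1(ii) shows that every nonzero $|\hat b_k|$ exceeds $1$ for large $n$. For $t\ge1$, we have $\rho(t)-\rho^*(t)\ge H-\Lambda\log(2B)$. If $\hat s$ is the number of selected markers, (7) gives w.h.p.
$$\tfrac{1-\theta}2\|U(\hat b-b_0)\|^2+\hat s\{H-\Lambda\log(2B)\}\le sH+C\log B.\tag{10}$$
As $H\gg\log B$, it follows that $\hat s\le s$ and $\|U(\hat b-b_0)\|^2\le CH$.

Take $h=C'H/B^2$. Then $h\to0$, and $nh\to\infty$ because $B^2=O(n)$. If $A_j(h)$ contained no selected marker, Lemma 3(iv) would give $\|U(\hat b-b_0)\|^2\ge c_0b_{0j}^2h$. This is impossible for large $C'$. The sets $A_j(h)$ are disjoint, so $\hat s=s$ w.h.p.

The terms in $H$ now cancel in (10), leaving $\|U(\hat b-b_0)\|^2\le C\log B$. Repeating the last argument with $h=C'(\log B)/B^2=o(1/B)$ gives the required localization.

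Finally, $|\gamma_j|\le\Lambda/|\hat b_{k_j}|\le\Lambda$, so (9) gives $e=O_P(1)$. Hence $\gamma=O_P(1/B)$, and (9) gives $e=\Sigma^{-1}\zeta+o_P(1)$.

**Part (b).** Suppose that the oracle property holds for some tuning. The optimality inequalities below hold for each realization, so the tuning may depend on the data.

First consider SCAD, MCP, SICA and Lasso. There is a nonrandom $h=o(1/B)$ for which (8) and (9) apply. Since $e=\Sigma^{-1}\zeta+o_P(1)$, we get $\gamma=o_P(1)$.

Let $l$ be the leftmost marker. By (8), its residual score is
$$\zeta_l-\sum_{j\le s}r_{lj}(\Sigma^{-1}\zeta)_j+o_P(1).$$
Given $X$, the main term is normal, and its variance is bounded away from zero w.h.p. by Lemma 3(iii). At a minimizer, every residual score is at most $\rho'(0+)$ in size. Hence $1/\rho'(0+)=O_P(1)$. With $t=|\hat b_{k_1}|=O_P(B)$, it follows that w.h.p.
$$\rho'(t)\le\rho'(0+)/2 .$$

This is already a contradiction for Lasso. For SCAD and MCP it implies $\rho(t)\ge\frac34\rho(\infty)$, and for SICA it implies $\rho(t)\ge(1-2^{-1/2})\rho(\infty)$. Lemma 1(ii) gives $\rho(t)\le t^2/2+t\rho'(t)$. Therefore
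$$\rho(\infty)=O_P(B^2).\tag{11}$$
For $L_0$, deleting $\hat b_{k_1}$ shows that $\rho(\infty)\le t^2/2$, so (11) holds as well.

Take $\Pi$ from Lemma 3(v). Adding $\Pi(Y-U\hat b)$ to the fit changes at most two coefficients. It raises the penalty by at most $2\rho(\infty)$ and lowers the loss by $\frac12\|\Pi(Y-U\hat b)\|^2$. Global optimality and (11) give $\|\Pi(Y-U\hat b)\|=O_P(B)$. Since also $\|U(\hat b-b_0)\|=O_P(B)$, we obtain
$$\|\Pi\xi\|^2=O_P(B^2)=o_P(\log p_*).$$
This contradicts Lemma 3(v). ∎
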